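\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Equilibrium Characterization\\ for Data Acquisition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the game of Dong, Elzayn, Jabbari, Kearns and Schutzman, in which two firms competing on the quality of their learned models may bid for a data corpus at a posted price. Their main theorem lists the Nash equilibria in three price regimes. We give a short, self-contained proof. After a change of variables, each firm picks a number from an interval, and its best responses depend only on the sign of its rival's number. The three kinds of equilibria then correspond to the three possible signs of the larger number. The argument treats all prices together. It also finds every equilibrium at the two threshold prices, where the uniqueness asserted in the original statement fails. Finally, we recover in a few lines the result that no equilibrium raises the stronger firm's expected market share.
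\end{abstract}

\section{Introduction}
\label{sec:intro}

A firm whose product rests on machine learning has two reasons to buy training data: the data improves its own model, and the purchase keeps the data from a competitor. Dong et al.~\cite{dong} capture both motives in a game between two firms. Their main result \cite[Theorem~2]{dong} says that both firms try to buy cheap data, that neither buys expensive data, and that at intermediate prices these two equilibria coexist with a single mixed one.

Their proof divides the prices into four open intervals and draws a flow diagram of profitable deviations for each. It reads off the pure equilibria, argues separately about when mixing is possible, and solves the indifference conditions. One of the diagrams is oriented using an inequality between the firms' gains, proved in an appendix.

In Section~\ref{sec:nash}, we replace these steps with one identity and one sign test. We divide a firm's gain from bidding by the probability that its bid succeeds. The quotient increases with the rival's probability of bidding, so it can serve as a coordinate for the rival's strategy. In these coordinates, the price merely translates the two strategy intervals, and the rule for best responses is the same at every price. Pure and mixed equilibria come out of the same argument, with no diagrams, no auxiliary lemma, and no appeal to a classification of games.

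The original statement needs a correction at exactly two prices. It includes the thresholds in the regimes of uniqueness, although the original proof does not treat them. At each threshold there are in fact at least two equilibria. We prove the statement as given at every other price, and determine the full equilibrium set at these two. Sections~\ref{sec:share} and~\ref{sec:welfare} briefly take up the conclusions of~\cite{dong} on market share and welfare; the main proof does not depend on them.

\subsection{Related Work}
\label{sec:related}

The model, the three regimes, the formula for the mixed equilibrium and the market share result are due to Dong et al.~\cite{dong}, who refer to Candogan et al.~\cite{candogan} for flow diagrams. We know of no later proof written for this game.

The game is a $2\times 2$ game, and such games have long been classified by the signs of their payoff differences (see e.g.~\cite{pangallo} for the sixteen strict patterns and~\cite{marris} for patterns with ties). One could therefore identify the type of the game in each price range and look up its equilibria. That route leaves the case analysis inside the classification. In contrast, we use only the definition of a best response, and ties need no separate theory.

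The general ideas behind our argument are not new. Passing to a common-payoff game with the same best responses is the viewpoint of Morris and Ui~\cite{morris}, building on the potential games of Monderer and Shapley~\cite{monderer}. Projective changes of coordinates on mixed strategies are standard for bimatrix games (see e.g.~\cite{stengel}). Our coordinate is a willingness to pay less the price, and the observation that willingness to pay includes a preemptive term determined in equilibrium appears in Jehiel and Moldovanu~\cite{jehiel}. Our contribution is the particular choice of coordinates and the short argument it permits.

\section{Framework}
\label{sec:framework}

We recall the game from \cite[Section~2.3]{dong}. Fix an exponent $b>0$. A firm that holds $k$ data points while its rival holds $\ell$ has market share
\[
\mu(k,\ell)=\frac{k^b}{k^b+\ell^b}.
\]
Firms 1 and 2 start with $m_1\ge m_2>0$ points, and so with shares $\mu_1=\mu(m_1,m_2)$ and $\mu_2=1-\mu_1$. A corpus of $n>0$ further points is offered at a price $p\in\mathbb{R}$. The firms simultaneously choose to bid for it ($B$) or not ($NB$). A lone bidder receives the corpus, and a fair coin decides between two bidders. Only the recipient pays. A firm's utility is its final share minus its payment.

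We write $\alpha$ and $\beta$ for the probabilities with which Firms 1 and 2 play $B$. An \emph{equilibrium} is a pair $(\alpha,\beta)\in[0,1]^2$ in which each firm maximizes its expected utility given the other's strategy.

\section{Equilibria of the Game}
\label{sec:eq}

Following the notation of~\cite{dong}, let
\[
C=\mu(m_1+n,m_2)-\mu_1,\qquad D=\mu(m_2+n,m_1)-\mu_2,\qquad A=C+D.
\]
Thus $C$ and $D$ are the shares that Firms 1 and 2, respectively, take from the rival by obtaining the corpus. Both are positive because $\mu$ is strictly increasing in its first argument, so $A>\max\{C,D\}$. Subtracting each firm's initial share from its utility changes no best response and gives Table~\ref{tab:game}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Firm 1/Firm 2 & $B$ & $NB$\\ \hline
$B$ & $\bigl(\tfrac12(C-D-p),\ \tfrac12(D-C-p)\bigr)$ & $(C-p,\ -C)$\\ \hline
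$NB$ & $(-D,\ D-p)$ & $(0,\ 0)$\\ \hline
\end{tabular}
\caption{The utilities of Firms 1 and 2, net of their initial shares.}
\label{tab:game}
\end{table}

\subsection{Characterization of the Equilibria}
\label{sec:nash}

Parts 1--3 below are the characterization of Dong et al., and part 4 corrects it at the thresholds.

\begin{theorem}
\label{thm:eq}
Let $M=\max\{C,D\}$.
\begin{enumerate}
\item If $p<M$, the only equilibrium is $(B,B)$.
\item If $p>A$, the only equilibrium is $(NB,NB)$.
\item If $M<p<A$, there are exactly three equilibria: $(B,B)$, $(NB,NB)$, and the pair $(\alpha,\beta)\in(0,1)^2$ given by
\begin{equation}
\label{eq:mixed}
\frac{\alpha}{2(1-\alpha)}=\frac{p-D}{A-p},\qquad
\frac{\beta}{2(1-\beta)}=\frac{p-C}{A-p}.
\end{equation}
\item If $p=A$, the equilibria are $(B,B)$ and $(NB,NB)$. If $p=M$, they are $(B,B)$ and all $(\alpha,\beta)\in[0,1)^2$ that satisfy \eqref{eq:mixed} with $\le$ in place of both equalities.
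\end{enumerate}
\end{theorem}

\begin{proof}
Represent the strategies of Firms 1 and 2 by the numbers
\[
x=D-p+\frac{C\alpha}{2-\alpha}\in[D-p,\,A-p],\qquad
y=C-p+\frac{D\beta}{2-\beta}\in[C-p,\,A-p].
\]
These maps are increasing bijections from $[0,1]$ onto the displayed intervals, so left endpoints mean $NB$ and right endpoints mean $B$. By Table~\ref{tab:game}, Firm 1's gain from playing $B$ instead of $NB$ is
\begin{equation}
\label{eq:gain}
(1-\beta)(C-p)+\tfrac{\beta}{2}(A-p)=\bigl(1-\tfrac{\beta}{2}\bigr)\,y.
\end{equation}
Symmetrically, Firm 2's gain is $(1-\frac{\alpha}{2})\,x$. Hence \emph{a firm's only best response to a positive number is its right endpoint, its only best response to a negative number is its left endpoint, and every response to zero is best.} We sort the equilibria by the sign of $\max\{x,y\}$.

\medskip\noindent\textbf{Positive.}
The intervals share the right endpoint $A-p$, which must then be positive. The positive number sends the rival to this endpoint, which in turn sends the first firm there. So this case yields $(B,B)$, and does so exactly when $p<A$.

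\medskip\noindent\textbf{Negative.}
Both firms must be at their left endpoints. So this case yields $(NB,NB)$, and does so exactly when both left endpoints are negative, that is, when $p>M$.

\medskip\noindent\textbf{Zero.}
Since $M-p\le\max\{x,y\}\le A-p$, this case requires $M\le p\le A$. If $p>M$, neither number can be negative, as it would send the rival to a negative left endpoint. This leaves $x=y=0$, which is an equilibrium. For $p<A$ it is \eqref{eq:mixed}, by \eqref{eq:gain} and its counterpart for Firm 2; for $p=A$ it is $(B,B)$. If $p=M$, one firm's interval starts at $0$. In every pair with $x,y\le0$, that firm plays its left endpoint $0$, which is a best response and leaves the rival indifferent. So all these pairs are equilibria, and by \eqref{eq:gain} they are the ones described by the inequalities in part 4.

\medskip\noindent
Together, the three cases give the stated lists.
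\end{proof}

The italicized rule says that the firms behave as if both were maximizing the product $xy$. The coordinates also have a direct meaning. A bid by Firm 1 succeeds with probability $1-\beta/2$, so $y$ is its gain per successful bid. It consists of the net value $C-p$ of the corpus, plus the avoided loss $D$ times the conditional probability $\beta/(2-\beta)$ that Firm 2 was bidding too. The normalization is what makes the argument uniform in the price. Firm 2's unnormalized gain decreases in $\alpha$ when $p<D-C$ and increases when $p>D-C$, whereas $x$ always increases.

In \cite[Theorem~2]{dong}, parts 1 and 2 are stated for $p\le M$ and $p\ge A$. The need for strict inequalities can be checked directly in Table~\ref{tab:game}. No firm gains by leaving $(NB,NB)$ when $p=M$, and no firm gains by leaving $(B,B)$ when $p=A$. For example, take
\begin{equation}
\label{eq:example}
m_1=100,\qquad m_2=4,\qquad n=96,\qquad b=\tfrac12,
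\end{equation}
so that $C=1/24$, $D=1/3$ and $A=3/8$. At $p=1/3$, every pair with $\alpha=0$ and $\beta\le 14/15$ is an equilibrium.

\subsection{Change in the Market Share}
\label{sec:share}

We next recover \cite[Lemma~5 and Theorem~3]{dong}. Only now does the formula for $\mu$ matter. Both proofs are in Appendix~\ref{sec:omitted}.

\begin{lemma}
\label{lem:cd}
We have $C\le D$, with strict inequality if $m_1>m_2$.
\end{lemma}

So the weaker firm gains at least as much from the corpus as the stronger one. By Theorem~\ref{thm:eq}, it also bids at least as often, and these two facts suffice for the following.

\begin{theorem}
\label{thm:share}
At every price and in every equilibrium, Firm 1's expected final share is at most $\mu_1$. If $m_1>m_2$, it is strictly less than $\mu_1$ in every equilibrium other than $(NB,NB)$.
\end{theorem}

\subsection{Consumer Welfare}
\label{sec:welfare}

Dong et al.\ define consumer welfare $CW$ as the share-weighted accuracy of the two models. A separate result \cite[Theorem~4]{dong} asserts, among other comparisons, that $CW(B,NB)>CW(NB,B)$ whenever $m_1>m_2$. We do not reprove this, because it does not hold in that generality. Suppose that a model trained on $k$ points has error $k^{-1/2}$ and that shares are inversely proportional to errors. This is their model with competition exponent $a=1$, and it gives $b=1/2$. Final holdings $k$ and $\ell$ then yield
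\[
CW=1-\frac{2}{\sqrt{k}+\sqrt{\ell}}.
\]
With the parameters in \eqref{eq:example}, we get $CW(B,NB)=7/8<9/10=CW(NB,B)$. The equilibrium characterization is unaffected.

\section{Extensions and Robustness}
\label{sec:extensions}

The proof of Theorem~\ref{thm:eq} carries over to two variants of the game.

\paragraph{Other Market Shares}
We used only Table~\ref{tab:game} and $C,D>0$. The theorem therefore holds whenever the shares sum to one and obtaining the corpus strictly raises the recipient's share. In particular, the firms may learn at different rates.

\paragraph{Biased Tie-Breaking}
Suppose that Firm $i$ wins a tie with probability $\theta_i>0$, where $\theta_1+\theta_2=1$. Firm 1's gain from bidding becomes
\[
(1-\beta)(C-p)+\theta_1\beta(A-p)=(1-\beta+\theta_1\beta)\,y,
\qquad\text{where } y=C-p+\frac{D\theta_1\beta}{1-\beta+\theta_1\beta},
\]
and symmetrically for Firm 2. The intervals and the best response rule are unchanged. So the theorem holds with $\theta_2\alpha/(1-\alpha)$ and $\theta_1\beta/(1-\beta)$ as the left-hand sides of \eqref{eq:mixed}.

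\section{Future Directions}
\label{sec:future}

Our argument relies on the two intervals having the same right endpoint. This holds because whatever share one firm gains, the other loses. With three or more firms, the value of preemption depends on which rival would otherwise obtain the corpus, and it would be interesting to know whether comparably simple coordinates exist. Section~\ref{sec:welfare} raises a second question: for which learning rates and competition exponents do consumers prefer that the stronger firm receive the data?

\appendix
\section{Omitted Proofs}
\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:cd}]
Let $g_i=(1+n/m_i)^b-1>0$. Then
\[
C=\frac{\mu_1(1+g_1)}{1+\mu_1g_1}-\mu_1=\frac{\mu_1\mu_2}{\mu_1+1/g_1},
\qquad\text{and likewise}\qquad
D=\frac{\mu_1\mu_2}{\mu_2+1/g_2}.
\]
Since $m_1\ge m_2$, we have $\mu_1\ge\mu_2$ and $1/g_1\ge1/g_2$, both strictly if $m_1>m_2$.
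\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
By Lemma~\ref{lem:cd}, $M=D$. Every equilibrium in Theorem~\ref{thm:eq} has $\alpha\le\beta$. This is clear for $(B,B)$ and $(NB,NB)$, it follows from $p-D\le p-C$ for \eqref{eq:mixed}, and the remaining equilibria, at $p=D$, have $\alpha=0$. Firms 1 and 2 therefore obtain the corpus with probabilities $q_1=\alpha-\alpha\beta/2$ and $q_2=\beta-\alpha\beta/2$ satisfying $q_1\le q_2$. Firm 1's share changes in expectation by
\[
q_1C-q_2D\le q_2(C-D)\le0.
\]
If $m_1>m_2$, then $C<D$. In an equilibrium other than $(NB,NB)$ we also have $\beta>0$ and hence $q_2>0$, so the last inequality is strict.
\end{proof}

\end{document}
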